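# Subset Algebra Liftings for Set-Covering Problems with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the strength of the bounded-pitch inequalities of Bienstock and Zuckerberg on set-covering problems whose matrix excludes a fixed clique minor. This class contains covering and hitting problems for disks, pseudo-disks, halfspaces in $R^3$, and balls in minor-free graphs. With unit costs, the inequalities of pitch $\le k$ leave an integrality gap of at most $1+O(k^{-1/2}\log^{5/2}k)$. When the excluded clique has at least eight vertices, this is optimal up to the logarithmic factor. Every fixed level of the Lasserre hierarchy, in contrast, has gap approaching 2 already for disks. For the same matrices we also give a subset algebra lifting of quasi-polynomial size whose gap is at most $1+\epsilon$ for all nonnegative cost vectors simultaneously.

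## 1 Introduction

Let $A$ be an $m\times n$ 0-1 matrix with no zero row, and let $c\ge0$. We study the set-covering problem

$$\tau=\min\{c^Tx : Ax\ge \mathbf 1,\ x\in\{0,1\}^n\}. \tag{1}$$

The *gap* of a relaxation $Q$, for the costs $c$, is the least $\rho$ such that $\tau\le\rho\,c^Tx$ for all $x\in Q$.

An inequality $a^Tx\ge a_0$ with $a\ge0$ has *pitch* at most $k$ if its $k$ smallest positive coefficients (all of them, if there are fewer) sum to at least $a_0$. Let $\mathcal P_k$ be the set of points in $[0,1]^n$ that satisfy every valid inequality of pitch at most $k$. Bienstock and Zuckerberg [BZ04] lifted (1) to the subset algebra of $\{0,1\}^n$ and obtained, for fixed $k$, a polynomial-size relaxation contained in $\mathcal P_k$. They asked how strong these inequalities are.

Later work compares $\mathcal P_k$ with other relaxations, chiefly the Chvátal-Gomory closures [BZ06, M20, FHW21]. Here we compare it with the integer optimum. The following is a sample of what we prove.

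**Theorem 1.1** *There is a constant $C$ with the following property. Let $A$ be the matrix of a problem of covering given points by given disks in the plane, or of hitting given disks by given points. If all costs are 1, $0<\epsilon\le1/2$ and $k\ge C\epsilon^{-2}\ln^5(1/\epsilon)$, then $\mathcal P_k$ has gap at most $1+\epsilon$.*

The classical lifting procedures do not have this property. The full-circulant system of [BZ04], $\sum_{j\ne i}x_j\ge1$ for all $i$, is a disk hitting problem on $n$ points of a circle. For any fixed $\delta>0$, its gap is still $2-o(1)$ after about $\log^{1-\delta}n$ rounds of the Lasserre procedure [KLM20, Theorem 3]. That procedure dominates the Sherali-Adams and $N_+$ operators [L03].

Theorem 1.1 rests on a combinatorial property of the matrix. Let $A_i$ be the support of row $i$, and call $A_i\cap X$ the *trace* of the row on a column set $X$. We say that $A$ has a **$K_h$ minor** if there are disjoint nonempty column sets $X_1,\dots,X_h$, with union $X$, such that:

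- each $X_p$ is connected in the hypergraph formed by those traces on $X$ that are contained in $X_p$ (these rows are *internal* to $X_p$);
- for all $p\ne q$, some trace on $X$ is contained in $X_p\cup X_q$ and meets both sets (this row *links* them).

For the edge-vertex incidence matrix of a graph this is the usual notion. In general it places no bound on the size of the rows or on their overlaps.

**Theorem 1.2** *(a) For every $h\ge3$ there is a constant $C$ with the following property. Suppose that $A$ has no $K_h$ minor, $c\in[1,U]^n$, $0<\epsilon\le1/2$ and*

$$k\ge C\,U\epsilon^{-2}\ln^5(U/\epsilon).$$

*Then $\mathcal P_k$ has gap at most $1+\epsilon$.*

*(b) For every $k\ge1$ there is a matrix with no $K_8$ minor for which $\mathcal P_k$ has unit-cost gap at least $1+1/(70\sqrt k)$.*

Part (a) also shows that, with unit costs, $O(\epsilon^{-2}\ln^5(1/\epsilon))$ rounds of Chvátal-Gomory cuts reduce the gap to $1+\epsilon$ (Corollary 3.7). The quality of the bound after a few such rounds is one of the questions raised in [FHW21].

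Among classes closed under the natural operations, excluding a minor is also necessary. Call a class of matrices *minor-closed* if it is closed under:

- permuting rows or columns;
- deleting a row;
- deleting a column, and discarding any rows that become zero;
- contracting a row, that is, replacing the columns in its support by their Boolean sum.

**Corollary 1.3** *For a minor-closed class, exactly one of the following holds.*

*(i) The class excludes some $K_h$ minor, and the supremum over the class of the unit-cost gap of $\mathcal P_k$ tends to 1 as $k\to\infty$.*

*(ii) The class contains the incidence matrix of every graph, and that supremum is at least 2 for every $k$.*

Arbitrary costs are handled by a second hierarchy of relaxations $\mathcal L_k$, defined in Section 4. The polytope $\mathcal L_k$ is computed from $A$ and $k$ alone, and it is the projection of a linear system of size $(mn)^{O(k^2)}$.

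**Theorem 1.4** *For every $h\ge3$ there is a constant $C$ with the following property. Suppose that $A$ has no $K_h$ minor and $0<\epsilon\le1/2$.*

*(a) If $k\ge C\epsilon^{-5}\ln^{15}(n/\epsilon)$, then $\mathcal L_k$ has gap at most $1+\epsilon$ for every $c\ge0$.*

*(b) If $k\ge C\epsilon^{-5}\ln^{15}(U/\epsilon)$, then $\mathcal L_k$ has gap at most $1+\epsilon$ for every $c\in[1,U]^n$.*

Thus one linear system of quasi-polynomial size approximates the entire set-covering polyhedron. We do not obtain polynomial size for unrestricted costs.

Section 3 proves a separator theorem for fractional covers and derives Theorems 1.1 and 1.2(a). Section 4 proves Theorem 1.4. Theorem 1.2(b) and Corollary 1.3 are proved in the Appendix.

## 2 Background

The construction of [BZ04] has been simplified in [M20], [BZ18] and [FHW21]. The last of these gives a relaxation contained in $\mathcal P_k$ with an extended formulation of size $2n(mn)^k$. The upper bounds of Theorems 1.1 and 1.2 apply to all of these relaxations.

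For graphs, approximation schemes based on planarity go back to [LT80] and [B94]. Magen and Moharrami [MM09] showed that the Sherali-Adams hierarchy gives such a scheme for vertex cover in minor-free graphs. The full-circulant example shows that this fails once rows may be large.

In geometric covering, rounding the continuous relaxation gives constant factors [V10, CGKS12]. The same is true for balls in planar graphs [BC26]. Factors of $1+\epsilon$ have been obtained by local search for unit costs [MR10, RR20], and by a quasi-polynomial geometric recursion for general costs [MRR15]. These algorithms do not supply a relaxation. To our knowledge, no cost-independent formulation of subexponential size and gap $1+\epsilon$ was available even for disks of arbitrary radii. Our results concern formulations, and we claim no improvement in running times.

The proof of the separator theorem uses three known techniques:

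- the sampling argument of Clarkson and Shor [CS89];
- the derivation of separators from lower bounds on the congestion of a flow, as in [BLR10, M14, L17, KL24];
- the random partition of [CKR04].

The main addition is a choice of capacities under which the flow's dual solution pays both for columns shared between the two sides and for rows removed from the problem.

### 2.1 Results used without proof

**(F1)** [M67] For each $h$ there is a $d$ such that every simple graph on $N$ vertices with no $K_h$ minor has at most $dN$ edges.

**(F2)** [HW87] Consider a set system of VC-dimension less than $h$, a probability measure on its ground set, and $\zeta\ge1$. With probability at least $3/4$, a sample of $O_h(\zeta(1+\ln\zeta))$ independent points meets every set of measure at least $1/\zeta$.

**(F3)** [RR20] Consider two finite families of non-piercing regions in the plane, in general position. (Pseudo-disks are an example.) There is a planar graph on the first family in which the regions that meet any one member of the second family induce a connected subgraph.

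**(F4)** [E59] There are graphs of arbitrarily large girth in which every stable set contains an arbitrarily small fraction of the vertices.

## 3 New results

### 3.1 Preliminaries

In Sections 3.1, 3.3, 3.4 and 4, the matrix $A$ has no $K_h$ minor, and all constants depend only on $h$. Costs satisfy $c_j\ge1$ unless stated otherwise.

A *fractional cover* is a point $x\in[0,1]^n$ with $Ax\ge\mathbf 1$. For a vector $v$ we write $v(T)=\sum_{j\in T}v_j$. Given a fractional cover $x$ and a set of rows $I$, define

$$w_j=c_jx_j,\qquad V(I)=\bigcup_{i\in I}A_i,\qquad W(I)=w(V(I)).$$

Note that $W(I)\ge1$ when $I\neq\emptyset$. Let $\tau(I)$ be the least cost of a column set that meets every row of $I$. The function $\tau$ is monotone and subadditive. Finally, put $L(W)=1+\ln W$.

**Lemma 3.1** *There is a constant $C_1\ge1$ with the following property. If $I\ne\emptyset$, $z\ge0$, and $z(A_i)\ge1$ for all $i\in I$, then*

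$$\tau(I)\le C_1\,L\big(z(V(I))\big)\sum_{j\in V(I)}c_jz_j .$$

*Proof.* A shattered set of $h$ columns would give a $K_h$ minor with singleton sets $X_p$. So the VC-dimension is less than $h$. Put $\zeta=z(V(I))$ and apply (F2) to the measure $z/\zeta$ on $V(I)$. The expected cost of the sample is $O(L(\zeta))\sum_{j\in V(I)}c_jz_j$. By Markov's inequality, some sample meets every row of $I$ and costs at most twice this expectation. ■

**Lemma 3.2** *Let $J$ be a set of rows with $w(A_i)\le B$ for all $i\in J$. Write $a\sim j$ if some row of $J$ contains both $a$ and $j$, allowing $a=j$. Then, summing over ordered pairs,*

$$\sum_{a\sim j}w_aw_j\le(8d+1)\,B\,W(J).$$

*Proof.* Place each $j\in V(J)$ in a set $X$ independently with probability $w_j/(2B)$. The traces of size two on $X$ form a graph. A $K_h$ minor of this graph would be a $K_h$ minor of $A$. By (F1), the expected number of edges is therefore at most $dW(J)/(2B)$.

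Let $a\ne j$ lie in a row $i\in J$. The trace of that row equals $\{a,j\}$ with probability at least

$$\frac{w_aw_j}{4B^2}\Big(1-\frac{w(A_i)}{2B}\Big)\ge\frac{w_aw_j}{8B^2}.$$

Hence the ordered pairs with $a\ne j$ contribute at most $8dBW(J)$. The pairs with $a=j$ contribute at most $BW(J)$. ■

A *walk* is a sequence $j_0,i_1,j_1,\dots,i_s,j_s$ of columns and rows, with $s\ge1$ and $j_{a-1},j_a\in A_{i_a}$ for each $a$. Two walks are *apart* if no row of either one contains a column of the other. In particular, such walks share no column.

Let $H$ be the graph obtained from $K_h$ by replacing each edge $pq$ with a path

$$v_p,\ u_{pq},\ m_{pq},\ u_{qp},\ v_q\qquad(m_{pq}=m_{qp}).$$

We call $v_pu_{pq}$ an *inner* edge and $u_{pq}m_{pq}$ an *outer* edge, and say that both are *owned* by $p$. The graph $H$ has $N=2h(h-1)$ edges.

**Lemma 3.3** *It is impossible to map the vertices of $H$ to columns, and each edge of $H$ to a walk joining the images of its ends, so that vertex-disjoint edges receive walks that are apart.*

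*Proof.* Suppose such a map exists, and let $Y$ be the set of all columns on the walks. Let $Z_p$ consist of the columns of $Y$ that lie in a row of an inner walk owned by $p$.

A walk not owned by $p$ is apart from all inner walks owned by $p$. So a column of $Z_p$ lies only on walks owned by $p$, and the sets $Z_p$ are disjoint. The inner walks owned by $p$ have a common end. Their rows therefore connect $Z_p$, and the traces of these rows on $Y$ lie in $Z_p$.

Fix $p<q$, and let $Q$ be the concatenation of the two outer walks that meet at $m_{pq}$. It runs from $Z_p$ to $Z_q$. The trace on $Y$ of a row of $Q$ contains only columns of $Z_p$, $Z_q$ and $Q$. No column of $Q$ lies in a third set $Z_r$, or on the corresponding walk for another pair.

Among the walks from $Z_p$ to $Z_q$ whose rows and intermediate columns belong to $Q$, choose a shortest one, $y_0,i_1,\dots,i_s,y_s$. By minimality, $y_1,\dots,y_{s-1}$ lie outside $Z_p\cup Z_q$, and the rows $i_1,\dots,i_{s-1}$ miss $Z_q$. Add $y_1,\dots,y_{s-1}$ to the $p$th set.

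Do this for every pair, and call the resulting sets $X_1,\dots,X_h$. The rows of the inner walks remain internal. For each pair $p<q$, the rows $i_1,\dots,i_{s-1}$ are internal to $X_p$, and $i_s$ links $X_p$ to $X_q$. This is a $K_h$ minor, a contradiction. ■

### 3.2 Example - geometric and metric matrices

A *support* for a column set $X$ is a graph on $X$ in which every nonempty trace induces a connected subgraph. Suppose that $X_1,\dots,X_h$ form a minor of $A$, with union $X$. In any support for $X$, the internal rows make each $X_p$ connected, and the linking rows force an edge between any two of the sets. Consequently:

$$\text{if every column set has a support with no $K_h$ minor, then $A$ has no $K_h$ minor.} \tag{2}$$

**Proposition 3.4**

*(a) The intersection matrix of two families of non-piercing regions in general position has no $K_5$ minor.*

*(b) Suppose that $u_i,v_j\in R^4$, that all products $u_i^Tv_j$ are nonzero, and that $A_{ij}=1$ exactly when $u_i^Tv_j>0$. Then $A$ has no $K_7$ minor.*

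*(c) Let $G$ be a graph with nonnegative edge lengths and no $K_h$ minor, $h\ge3$. Give each column $j$ a vertex $s_j$ and a radius $r_j$, and each row $i$ a vertex $t_i$ and a radius $r'_i$. Let $A_{ij}=1$ exactly when $d_G(s_j,t_i)\le r_j+r'_i$. Then $A$ has no $K_h$ minor.*

*Proof.* (a) Apply (F3) to each subfamily of the columns, and use (2).

(b) Perturb the $v_j$ into general position, and suppose that $X_1,\dots,X_7$ form a minor with union $X$.

If $0\in\mathrm{conv}\{v_j:j\in X\}$, then by Carathéodory's theorem some set of at most five columns of $X$ meets every row. Two of the seven sets avoid these columns, and no row can link those two sets.

Otherwise, positive scaling places the $v_j$, $j\in X$, in an affine 3-space, where the traces are cut out by open halfspaces. Take the graph of their convex hull and fix a vertex $o$. Every other point that is not a vertex lies in a simplex spanned by $o$ and a triangular facet. Join the point to the four vertices of that simplex.

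A halfspace containing the point contains one of these four vertices. The hull vertices in a halfspace induce a connected subgraph. So we have a support. Without the new edges at $o$, it is a clique-sum of a planar graph and copies of $K_4$, and has no $K_5$ minor. The support thus has no $K_6$ minor, a contradiction.

(c) We use the standard Voronoi argument (see also [BC26]). Suppose that $X_1,\dots,X_h$ form a minor with union $X$. Assign each vertex $v$ that is reachable from some $s_j$, $j\in X$, to the column $j\in X$ that minimizes $d_G(s_j,v)-r_j$. Break ties by index. The triangle inequality gives two facts:

- If $v$ is assigned to $j$, then so is every vertex on a shortest $s_j$–$v$ path.
- If $j\in A_i\cap X$, then every vertex on a shortest $s_j$–$t_i$ path is assigned to a column of $A_i\cap X$.

Let $G_p$ be the set of vertices assigned to columns of $X_p$. A column $j\in X_p$ either lies in an internal row, or is the only member of $X_p$ and lies in rows linking $X_p$ to two different sets. In both cases the second fact gives $s_j\in G_p$. The two facts now show that each $G_p$ is connected, and that a linking row yields an edge between $G_p$ and $G_q$. So $G$ has a $K_h$ minor, a contradiction. ■

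Part (b) includes points and halfspaces in $R^3$, in either role. It also includes points $p$ and disks with center $o$ and radius $r$, since

$$r^2-|p-o|^2=(p,\ |p|^2,\ 1)^T(2o,\ -1,\ r^2-|o|^2).$$

(Closed disks and halfspaces are first enlarged slightly.) Hence Theorem 1.1 follows from Theorem 1.2(a).

### 3.3 A separator theorem for fractional covers

**Theorem 3.5** *There are constants $\beta\in(0,1/3]$ and $C_2\ge1$ with the following property. Let $x$ be a fractional cover, let $I\ne\emptyset$ be a set of rows, and let $W=W(I)$. Suppose that*

$$w(A_i)\le\gamma\,x(A_i)\qquad\text{for all } i\in I. \tag{3}$$

*Put $\sigma=C_2\sqrt{\gamma W}\,L(W)^{5/2}$. Then $I$ can be partitioned into possibly empty sets $I_0,I_1,I_2$ such that*

$$W(I_1),\,W(I_2)\le(1-\beta)W+\sigma, \tag{4}$$

$$\tau(I_0)+W(I_1)+W(I_2)\le W+\sigma. \tag{5}$$

Condition (3) bounds the average cost within each row. It does not bound $x(A_i)$.

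#### 3.3.1 Brief outline of the proof

Two operations can separate the rows. A column $j$ can be used on both sides, at price $w_j$. Alternatively, a row can be moved to $I_0$. If $x(A_i)$ is about $2^t$, that row is fractionally covered by $2^{-t}x$, so each of its columns pays only $2^{-t}w_j$.

We use these prices as capacities in a flow problem. Rows with large $x(A_i)$ create many opportunities for walks to touch, but they carry proportionally less flow. By Lemma 3.2, the two effects cancel. A flow of low congestion would therefore contradict Lemma 3.3. Duality then provides lengths, and a random partition turns the lengths into a separator.

#### 3.3.2 Formal proof of Theorem 3.5

Write $V=V(I)$ and $L=L(W)$. All walks below use rows of $I$ only. Row $i$ has *class* $t$ if $2^t\le x(A_i)<2^{t+1}$. Since $1\le x(A_i)\le W$, there are at most $2L$ classes. Let $\pi$ be the probability distribution $w/W$ on $V$.

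**Step 1: no routing has low congestion.** A *marked walk* is a walk with at most $n$ rows, in which each occurrence of a row $i$ is marked by a column of $A_i$. A *routing* assigns to each ordered pair of columns a probability distribution over the marked walks joining them and one extra outcome, "failure".

Draw two columns independently from $\pi$, and then draw an outcome for that pair. Define:

- $f_j$, the expected number of occurrences of $j$ as a column of the walk;
- $g_{a,t}$, the expected number of occurrences of class-$t$ rows marked by $a$;
- $\phi$, the probability of failure.

Put $\eta=1/(4N)$, and define $\kappa>0$ by $4(8d+1)\kappa^2\gamma WL=1/(4N^2)$. We claim that no routing satisfies

$$f_j\le\kappa w_j,\qquad g_{a,t}\le\kappa2^{-t}w_a,\qquad\phi\le\eta\qquad\text{for all }j,a,t. \tag{6}$$

Suppose one does. Write $a\sim_tj$ if a row of class $t$ contains both $a$ and $j$. By (3), these rows have weight at most $2^{t+1}\gamma$. Take two independent outcomes. By Lemma 3.2, the probability that a row of the first contains a column of the second is at most

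$$\sum_t\sum_{a\sim_tj}g_{a,t}f_j\ \le\ \kappa^2\sum_t2^{-t}(8d+1)2^{t+1}\gamma W\ \le\ \frac1{4N^2}.$$

Now map the vertices of $H$ to independent samples from $\pi$, and route each edge independently given its ends. Vertex-disjoint edges receive independent outcomes. The probability that some edge fails, or that two vertex-disjoint edges receive walks that are not apart, is at most $1/4+1/4$. This contradicts Lemma 3.3 and proves the claim.

**Step 2: lengths.** The vectors $(f,g,\phi)$ of all routings form a polytope, which is disjoint from the down-closed polyhedron (6). Separate the two strictly, with nonnegative multipliers $\ell_j$, $\mu_{a,t}$ and $\Delta$.

Give column $j$ the length $\ell_j$. Give a row $i$ of class $t$ the length $\lambda_i=\min_{a\in A_i}\mu_{a,t}$. Let $\mathrm{dist}(j,j')$ be the least total length of a walk from $j$ to $j'$, counting both end columns; it is infinite if there is no such walk. The separation reads

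$$E_{j,j'\sim\pi}\big[\min\{\mathrm{dist}(j,j'),\Delta\}\big]>\kappa\nu+\eta\Delta,\qquad\text{where}\quad \nu=\sum_{j\in V}w_j\Big(\ell_j+\sum_t2^{-t}\mu_{j,t}\Big).$$

This forces $\Delta>0$, so we may scale to $\Delta=2/\eta$. The left side is at most $\Delta$. It is also at most $1+\Delta\Pr[\mathrm{dist}\ge1]$. Therefore

$$\nu<\frac2{\eta\kappa}=O\big(\sqrt{\gamma WL}\big),\qquad \Pr_{j,j'\sim\pi}[\mathrm{dist}(j,j')\ge1]>\frac\eta2. \tag{7}$$

**Step 3: a random partition.** Call a row or column *long* if its length is at least $1/20$, and *short* otherwise. A row $i$ is *good* if it is short and its long columns have total $x$-value less than $1/2$.

A *point* is a pair $(i,j)$, where $i$ is a good row and $j\in A_i$ is a short column. Join two points of the same row $i$ by an edge of length $\lambda_i$. Join two points of the same column $j$ by an edge of length $\ell_j$. Distances between points are shortest-path distances in this graph.

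A shortest path can be taken to alternate between the two kinds of edges. If it has a row edge, it gives a walk of no greater length, apart from the two end columns. If it has none, then $j=j'$ and we can use the walk $j,i,j$. Hence

$$\text{points $(i,j),(i',j')$ at distance at most }4/5\text{ satisfy }\mathrm{dist}(j,j')<1. \tag{8}$$

Choose a maximal family of good rows whose sets of short columns are pairwise disjoint. Each of these sets has $x$-value at least $1/2$, so the family has at most $2W$ members. Select one point from each member as a *center*. By maximality, every point is within distance $3/20$ of a center.

Order the centers uniformly at random, and independently choose $r$ uniformly from $[1/5,2/5]$. Assign each point to the first center within distance $r$. This partitions the points into *clusters* of diameter at most $4/5$. A set of points is *split* if it meets more than one cluster. We claim that

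$$\Pr[B\text{ is split}]\le10L\cdot\mathrm{diam}(B). \tag{9}$$

Indeed, if $B$ is split, then the first center whose ball meets $B$ does not contain all of $B$. Consider the center that is $s$th closest to $B$. For it to play this role, $r$ must fall in a fixed interval of length $\mathrm{diam}(B)$, and it must precede the $s-1$ closer centers. The probability is at most $5\,\mathrm{diam}(B)/s$. Summing over $s\le2W$ gives (9).

**Step 4: the cost of the partition.** Say that a row or column is split if its set of points is split. Let $S$ be the set of columns that are long or split. Let $I_0$ be the set of rows that are split or not good. By (9) and the definition of a long column,

$$\Pr[j\in S]\le20L\ell_j.$$

Let $\chi_{j,t}=1$ if $j$ lies in a class-$t$ row that is long or split, and $\chi_{j,t}=0$ otherwise. Then

$$E\chi_{j,t}\le20L(\ell_j+\mu_{j,t}).$$

This is trivial if $\ell_j\ge1/20$ or $\mu_{j,t}\ge1/20$. Otherwise, every class-$t$ row containing $j$ has length at most $\mu_{j,t}$ and so is short. The points of all such rows form a set of diameter at most $\ell_j+2\mu_{j,t}$, and (9) applies.

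Define $z$ on $V$ by

$$z_j=2x_j\,[j\in S]+x_j\sum_t2^{-t}\chi_{j,t}.$$

The second term fractionally covers the long rows and the split rows. The first term covers the remaining rows of $I_0$. Also $z\le4x$, so $z(V)\le4W$.

The two estimates above give $E[w(S)+c^Tz]\le100L\nu$. Fix an outcome that attains this bound. By Lemma 3.1 and (7), for a suitable $C_2$,

$$w(S)+\tau(I_0)=O(L^2\nu)\le\sigma. \tag{10}$$

**Step 5: balance.** Consider the columns outside $S$ that have at least one point. Each belongs to a single cluster. Let the weight of a cluster be the total $w$-value of these columns in it.

By (7) and (8), a cluster of weight $\omega$ satisfies $(\omega/W)^2\le1-\eta/2$. Thus $\omega\le(1-\beta)W$, where $\beta=\eta/4$.

We can now form two groups of clusters, each of weight at most $(1-\beta)W$. If some cluster has weight at least $W/3$, it forms the first group. Otherwise, add clusters to the first group until its weight reaches $W/3$ or no clusters remain.

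Every row outside $I_0$ has all its points in one cluster. Place it in $I_1$ or $I_2$ according to the group of that cluster. Each of its columns lies in $S$ or belongs to that cluster. Hence

$$W(I_1),W(I_2)\le(1-\beta)W+w(S),\qquad W(I_1)+W(I_2)\le W+w(S).$$

Together with (10), this proves (4) and (5). ■

### 3.4 Applications to bounded pitch inequalities

From now on put $\theta=1-\beta/2$.

**Proposition 3.6** *There is a constant $C_3$ with the following property. Let $c\in[1,U]^n$, $0<\epsilon\le1/2$, $\rho\ge1$ and $k\ge C_3U\epsilon^{-2}\ln^5(U/\epsilon)$. Let $x$ be a fractional cover such that $\tau(I)\le\rho W(I)$ whenever $W(I)<k$. Then $\tau(I)\le(1+\epsilon)\rho W(I)$ for every $I$.*

*Proof.* Condition (3) holds with $\gamma=U$. Put

$$\delta(W)=C_2\sqrt{U/W}\,L(W)^{5/2},\qquad k_s=k\theta^{-s}.$$

The function $\delta$ decreases once $L(W)\ge5$. Also, $\sum_{s\ge0}\delta(k_s)=O(\delta(k))$. For large $C_3$ this sum is at most $\min\{\beta/2,\epsilon/2\}$.

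Put $\rho_s=\rho\prod_{r<s}(1+\delta(k_r))$. We show by induction on $s$ that $\tau(I)\le\rho_sW(I)$ whenever $W(I)<k_s$. The case $s=0$ is the hypothesis.

Let $k_s\le W=W(I)<k_{s+1}$, and apply Theorem 3.5. Then $\sigma\le\delta(k_s)W\le\beta W/2$. By (4), both $W(I_1)$ and $W(I_2)$ are at most $\theta W<k_s$. By induction and (5),

$$\tau(I)\le\tau(I_0)+\rho_s\big(W(I_1)+W(I_2)\big)\le\rho_s(W+\sigma)\le\rho_{s+1}W.$$

Finally, $\rho_s\le\rho\exp(\epsilon/2)\le(1+\epsilon)\rho$. ■

*Proof of Theorem 1.2(a).* Every $x\in\mathcal P_k$ is a fractional cover, since the rows have pitch 1. For each set of rows $I$, the inequality

$$\sum_{j\in V(I)}c_jx_j\ge\min\{\tau(I),k\} \tag{11}$$

is valid. Its coefficients are at least 1, and together they sum to at least $\tau(I)$, so it has pitch at most $k$. Thus, for $x\in\mathcal P_k$, the condition $W(I)<k$ implies $\tau(I)\le W(I)$. Apply Proposition 3.6 with $\rho=1$. ■

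**Corollary 3.7** *Suppose that $A$ has no $K_h$ minor, all costs are 1, and $0<\epsilon\le1/2$. After $O_h(\epsilon^{-2}\ln^5(1/\epsilon))$ rounds of Chvátal-Gomory cuts, the gap of the continuous relaxation is at most $1+\epsilon$.*

*Proof.* With unit costs, (11) has the form $x(T)\ge s$ for an integer $s\le k$. Any valid inequality of this form with $s\ge1$ has rank at most $s-1$, by the following standard induction.

If $s=1$, then $T$ contains a row. If $s\ge2$, then $x(T\setminus\{j\})\ge s-1$ is valid for every $j\in T$. Adding these gives $x(T)\ge(s-1)|T|/(|T|-1)$, and rounding up gives $x(T)\ge s$. ■

## 4 Main algorithm

With unrestricted costs, condition (3) may fail for every useful $\gamma$. A row that violates it must carry a substantial share of the total cost, and must have a small value $x(A_i)$. A disjunction on that row can then fix all of its variables at little loss.

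### 4.1 The algorithm

Fix $k\ge2$.

**Step 0.** Let $Q^0$ be the set of fractional covers.

**Step 1.** Given $Q^{s-1}$, form the following polytopes for each row $i$. For each $S\subseteq A_i$ with $1\le|S|<k$, let

$$Q_{i,S}=\{x\in Q^{s-1}: x_j=1\text{ for }j\in S,\ \ x_j=0\text{ for }j\in A_i\setminus S\}.$$

Also let

$$Q_{i,*}=\{x\in Q^{s-1}:x(A_i)\ge k\}.$$

**Step 2.** Set

$$Q^s=\bigcap_{i=1}^m\mathrm{conv}\Big(Q_{i,*}\cup\bigcup_SQ_{i,S}\Big).$$

**Step 3.** Carry out Steps 1 and 2 for $s=1,\dots,k$, and output $\mathcal L_k=Q^k$.

Every feasible 0-1 point survives each round, and $Q^s\subseteq Q^{s-1}$. Each row gives at most $n^k$ polytopes. Balas' formulation for the convex hull of a union [B79] therefore describes $\mathcal L_k$ by a system of size $(mn)^{O(k^2)}$.

**Comment 4.1** In the terminology of [BZ04], the sets in Step 1 are the negations of the obstruction of row $i$: those of orders $1,\dots,k-1$, and the one of order greater than $k-1$. The additional variables are indexed by intersections of such sets, so this is a subset algebra lifting. The $\Sigma^k$-algorithm of [BZ04] applies the same kind of disjunction to walls, which are common parts of several obstructions. Here it is applied to the obstructions themselves, recursively as in [BZ18, FHW21].

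### 4.2 Analysis of the algorithm

**Proposition 4.2** *There is a constant $C_4$ with the following property. Let $c\ge\mathbf 1$, $M_0\ge1$, $0<\epsilon\le1$ and $k\ge C_4\epsilon^{-5}L(M_0)^{15}$. Then $\tau(I)\le(1+\epsilon)W(I)$ for every $x\in\mathcal L_k$ and every $I$ with $\tau(I)\le M_0$.*

*Proof.* For $0\le s\le k$ and $0<M\le M_0$, let $\Gamma(s,M)$ be the least number $\Gamma\ge1$ such that

$$\tau(I)\le\Gamma\,W(I)\qquad\text{for all }x\in Q^s\text{ and all }I\text{ with }\tau(I)\le M.$$

If $\Gamma(s,M)>1$, then by compactness some pair $(I,x)$ with $I\ne\emptyset$ attains equality. This pair has $W(I)<\tau(I)\le M$. Put $L_0=L(M_0)$. Lemma 3.1 now gives $\Gamma(s,M)\le\Gamma_0$, where $\Gamma_0=C_1L_0$.

Let $D(M)$ be the least integer $D\ge0$ with $\theta^DM<1$. Then $1\le D(M_0)=O(L_0)$. Define

$$\xi=\frac{\beta\epsilon}{2D(M_0)},\qquad \delta=\frac{\xi^2}{C_2^2L_0^5},\qquad G_s=1+\frac\epsilon8+\Big(1-\frac\delta2\Big)^s\Gamma_0 .$$

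Since $1/\delta=O(\epsilon^{-2}L_0^7)$, we can choose $C_4$ so that $k\ge16\Gamma_0/(\delta^2\epsilon)$. We will prove

$$\Gamma(s,M)\le(1+\xi)^{D(M)}G_s \tag{12}$$

by induction on $s+D(M)$.

If $s=0$, then (12) follows from $G_0\ge\Gamma_0$. If $D(M)=0$, then $M<1$ and $\Gamma(s,M)=1$. So assume that $s\ge1$, $D(M)\ge1$ and $\Gamma(s,M)>1$. Take a pair $(I,x)$ that attains $\Gamma(s,M)$, and put $W=W(I)$.

**Case 1: $w(A_i)\le\delta W\,x(A_i)$ for all $i\in I$.** Apply Theorem 3.5 with $\gamma=\delta W$. Since $W\le M_0$, we have $\sigma\le\xi W\le\beta W/2$.

For $a=1,2$ we have $\tau(I_a)\le\tau(I)\le M$. Hence, by (4) and the choice of $(I,x)$,

$$\tau(I_a)\le\Gamma(s,M)\,W(I_a)\le\theta\,\Gamma(s,M)\,W=\theta\,\tau(I)\le\theta M.$$

So both parts are governed by $\Gamma(s,\theta M)$. By (5),

$$\tau(I)\le\tau(I_0)+\Gamma(s,\theta M)\big(W(I_1)+W(I_2)\big)\le(1+\xi)\,\Gamma(s,\theta M)\,W.$$

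As $D(\theta M)=D(M)-1$, inequality (12) follows by induction.

**Case 2: $w(A_i)>\delta W\,x(A_i)$ for some $i\in I$.** Since $w(A_i)\le W$ and $x(A_i)\ge1$, we obtain

$$x(A_i)<1/\delta,\qquad w(A_i)>\delta W.$$

By Step 2 of the algorithm, $x$ is a convex combination

$$x=p_*x^*+\sum_Sp_Sx^S,\qquad x^*\in Q_{i,*},\quad x^S\in Q_{i,S},$$

where terms with empty polytopes are omitted. We have $kp_*\le x(A_i)$, and so $p_*\le\delta\epsilon/16$.

Put $\Gamma'=\Gamma(s-1,M)$. Let $I_S$ be the set of rows of $I$ that miss $S$. Then $\tau(I_S)\le M$, the set $V(I_S)$ avoids $S$, and $x^S$ vanishes on $A_i\setminus S$. Therefore

$$\tau(I)\le c(S)+\tau(I_S)\le\sum_{j\in A_i}c_jx^S_j+\Gamma'\sum_{j\in V(I)\setminus A_i}c_jx_j^S.$$

Multiply by $p_S$ and sum over $S$. Using $\Gamma'\ge1$, we get

$$(1-p_*)\,\tau(I)\le w(A_i)+\Gamma'\big(W-w(A_i)\big)\le\big(\delta+(1-\delta)\Gamma'\big)W. \tag{13}$$

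Write $R=(1-\delta/2)^{s-1}\Gamma_0$. The bound on $p_*$ gives

$$(1-p_*)G_s\ \ge\ 1+\frac\epsilon8-2p_*+\Big(1-\frac\delta2-p_*\Big)R\ \ge\ 1+(1-\delta)\Big(\frac\epsilon8+R\Big)\ =\ \delta+(1-\delta)G_{s-1}.$$

By induction, $\Gamma'\le(1+\xi)^{D(M)}G_{s-1}$. Substituting this in (13) yields (12).

To finish, note that

$$(1-\delta/2)^k\,\Gamma_0\le\frac{2\Gamma_0}{k\delta}\le\frac\epsilon8,\qquad \xi D(M_0)\le\frac\epsilon4 .$$

Hence $\Gamma(k,M_0)\le\exp(\epsilon/4)(1+\epsilon/4)\le1+\epsilon$. ■

### 4.3 Proof of Theorem 1.4

Put $\epsilon'=\epsilon/3$, and let $x\in\mathcal L_k$.

(a) Let $c\ge0$. We may assume that $\tau>0$. Define

$$c'_j=1+\frac{n\,c_j}{\epsilon'\tau}.$$

The optimum for the costs $c'$ lies between $n/\epsilon'$ and $M_0=n+n/\epsilon'$. Since $L(M_0)=O(\ln(n/\epsilon))$, Proposition 4.2 applies to $c'$ with accuracy $\epsilon'$. It gives

$$\frac n{\epsilon'}\le(1+\epsilon')\Big(n+\frac{n\,c^Tx}{\epsilon'\tau}\Big).$$

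Rearranging, and using $\epsilon'\le1/6$,

$$\tau\le\frac{1+\epsilon'}{1-\epsilon'-\epsilon'^2}\;c^Tx\le(1+\epsilon)\,c^Tx .$$

(b) Let $c\in[1,U]^n$, and put $k_0=\lceil C_3U\epsilon'^{-2}\ln^5(U/\epsilon')\rceil$. If $W(I)<k_0$, then Lemma 3.1 gives $\tau(I)\le M_0$, where $M_0=C_1k_0L(k_0)$.

Since $L(M_0)=O(\ln(U/\epsilon))$, Proposition 4.2 shows that $\tau(I)\le(1+\epsilon')W(I)$ for all such $I$. Proposition 3.6, with threshold $k_0$, now gives $\tau\le(1+\epsilon')^2c^Tx\le(1+\epsilon)c^Tx$. ■

### 4.4 Further remarks

Theorem 1.4(a) has an equivalent form that does not mention costs. For every $x\in\mathcal L_k$ there is a probability distribution on integer covers under which each column $j$ appears with probability at most $(1+\epsilon)x_j$. Otherwise, a nonnegative cost vector would separate $(1+\epsilon)x$ from the upward closure of the integer hull.

The proof of Proposition 4.2 argues from an extremal pair $(I,x)$. It bounds the gap, but we do not derive a rounding algorithm from it.

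## 5 Future work

The main question left open is whether a level depending only on $h$ and $\epsilon$ suffices for all nonnegative costs. In our proof the dependence on $n$ has two sources. One is the logarithmic factor in Theorem 3.5. The other is that Case 1 incurs a loss each time the optimum drops by a constant factor. Removing the second appears to be the harder task.

It would also be useful to remove the logarithmic factor from Theorem 1.2(a), and to decide whether the lower bound of Theorem 1.2(b) holds for disks.

## Appendix – Lower bounds for bounded pitch inequalities

Both constructions use the following criterion, which is close to Proposition 4.21 of [BZ04].

**Lemma A.1** *Let $x\in[0,1]^n$. Suppose that for every column set $T$ with $x(T)<k$ there is a random set $Z$ that meets every row contained in $T$ and satisfies $\Pr[j\in Z]\le x_j$ for all $j\in T$. Then $x\in\mathcal P_k$.*

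*Proof.* Let $a^Tx\ge a_0$ be valid, with support $T$ and pitch at most $k$. If $x(T)\ge k$, then $a^Tx$ is at least the sum of the $k$ smallest positive coefficients, because $x\le\mathbf 1$. Otherwise, $Z$ together with all columns outside $T$ is a cover. So $a(Z)\ge a_0$, and we take expectations. ■

*Proof of Corollary 1.3.* If the class excludes some $K_h$ minor, apply Theorem 1.2(a).

Otherwise, take a member with a $K_h$ minor. Delete the columns outside $X$, contract the internal rows, and keep one linking row for each pair. The result is the incidence matrix of $K_h$. Since $h$ is arbitrary, deleting rows gives every graph.

Now take a graph of girth greater than $2k$ as in (F4), and let $x=\frac12\mathbf 1$. A set $T$ with $x(T)<k$ induces a forest. A uniformly chosen side of its bipartition satisfies Lemma A.1. Thus $x\in\mathcal P_k$ and $x$ has value $n/2$, while $\tau/n$ can be made arbitrarily close to 1. ■

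*Proof of Theorem 1.2(b).* We encode an inconsistent system of linear equations on a torus. The encoding follows the grid tiling method of [M07, MS14].

**The matrix.** Let $t=\lceil\sqrt{10k}\rceil$ and $s=8t$, and let $p>s$ be prime. Regard $0,\dots,s-1$ as elements of $F_p$. Let $\Phi$ be the set of polynomials over $F_p$ of degree less than $t$, with any fixed linear order.

Choose $b\in F_p^{s\times s}$ such that, for all index sets $R,R'$ of size $4t$, the system

$$f_u(v)-g_v(u)=b_{uv}\qquad(u\in R,\ v\in R') \tag{14}$$

has no solution with $f_u,g_v\in\Phi$. A random $b$ fails to have this property with probability at most $4^{8t}p^{8t^2}p^{-16t^2}<1$.

For each *cell* $(u,v)$, create one column for every pair $(f,g)\in\Phi^2$ with $f(v)-g(u)=b_{uv}$. Cells are adjacent cyclically in both coordinates. For each cell $(u,v)$ there are three kinds of rows:

1. all columns of the cell;
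2. for each $\psi\in\Phi$, the columns of $(u,v)$ with $f>\psi$ together with the columns of $(u,v+1)$ with $f\le\psi$;
3. for each $\psi\in\Phi$, the columns of $(u,v)$ with $g>\psi$ together with the columns of $(u+1,v)$ with $g\le\psi$.

**There is no $K_8$ minor.** Let $X$ be a column set. Give each cell a small box in an $s\times s$ grid on the torus. Plot the cell's columns from $X$ in its box, using the ranks of $f$ and $g$ as coordinates, in the directions of increasing $v$ and $u$ respectively. Perturb the points slightly into general position, and triangulate the point set in each box.

For horizontally consecutive nonempty boxes in adjacent cells, join the rightmost point of the first to the leftmost point of the second. Do the same vertically. The resulting graph embeds in the torus, so it has no $K_8$ minor.

In a triangulation, a point that is not extreme in a given generic direction has a neighbor further in that direction. So the points of a box that lie in an axis-parallel halfplane induce a connected subgraph containing the extreme point. The graph is therefore a support, and (2) applies.

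**The integer optimum.** Every cover uses a column in each cell. Suppose a cover has fewer than $s^2+s/2$ columns. Then at least $s/2=4t$ horizontal lines of cells, and at least $4t$ vertical lines, use exactly one column in each cell.

Along such a horizontal line, the rows of kind 2 force $f$ to be cyclically nonincreasing, hence constant. Similarly, $g$ is constant along such a vertical line. This solves a system (14), which is impossible. So $\tau\ge s^2+s/2$.

**The fractional point.** Let $x$ be uniform within each cell, with total value 1 per cell. Its cost is $s^2$.

Let $B$ be a set of at most $t^2$ cells, viewed as the edges of a bipartite graph on the horizontal and vertical lines. Every subgraph has a vertex of degree at most $t$. So the lines can be ordered in such a way that each has at most $t$ earlier neighbors. Interpolating in this order, we find $f_u,g_v\in\Phi$ that satisfy the equations of all cells in $B$.

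Let $P(y,z)$ be a uniformly random polynomial of degree less than $t$ in each variable. Replace $f_u$ by $f_u+P(u,\cdot)$ and $g_v$ by $g_v+P(\cdot,v)$. The equations still hold. The linear map $P\mapsto(P(u,\cdot),P(\cdot,v))$ has as its image all pairs $(f,g)$ with $f(v)=g(u)$. Hence, in each cell of $B$, the column $(f_u,g_v)$ is uniformly distributed.

These columns form a random set $Z_B$ whose marginals on the cells of $B$ are given by $x$. It meets every row whose columns lie in cells of $B$. Taking $B$ to be two adjacent cells shows that $x$ is a fractional cover.

Now let $x(T)<k$. Among the rows contained in $T$, choose a maximal family in which no two rows have columns in a common cell. It has fewer than $k$ members, since each row has $x$-value at least 1. Every row contained in $T$ has its columns in the cells used by this family or in their neighbors. These cells form a set $B$ of size at most $10k\le t^2$, so $Z_B$ satisfies Lemma A.1.

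Thus $x\in\mathcal P_k$, and the gap is at least

$$1+\frac1{2s}=1+\frac1{16t}\ge1+\frac1{70\sqrt k}.\qquad ■$$
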